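# Differentially Private Spectrum Maps: Penny Graphs and a Revenue Plateau at One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectrum *map* specifies which channels may be used in which geographic cells. The auction DEAR uses a fixed hexagonal grid and loses a factor of 7 in revenue. A map drawn around the actual bidders can do better, but publishing it may reveal where they are. We ask how much an auction can earn when its price and its map are $\epsilon$-differentially private in both the bids and the locations.

We consider $c$ channels, single-channel bidders, unit-disk interference, $\epsilon\le1$, and coordinates given in units of $1/M$ of the interference range. The best worst-case fraction of the optimal single-price revenue has three plateaus. When $1\ll\epsilon c\ll\log M$, it tends to Erdős's constant $\mu$, the least independence ratio of penny graphs, which lies between $8/31$ and $5/16$. When $\log M\ll\epsilon c\ll\sqrt M$, it tends to exactly $1/2$. When $\epsilon c\gg M^2$, it tends to 1. One approximately truthful mechanism, MAPLE (spectrum **MA**p **P**rivately **LE**arned), attains all three. The results are asymptotic, and the hidden constants are very large.

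**Keywords:** Spectrum Auction, Location Privacy, Unit Disk Graphs, Penny Graphs

## 1. INTRODUCTION

Spectrum differs from most goods in that distant buyers can use the same channel. Auctions commonly exploit this by dividing the service area into cells and letting distant cells share channels. DEAR, the private auction of Zhu, Li, Wu, Shin and Chen [1], colors a hexagonal grid with seven colors and sells to one color class. It earns $OPT/7$ up to an additive term, where $OPT$ is the optimal single-price revenue, and its price is differentially private in the bids.

The hexagons have a virtue that is easy to overlook. They are drawn before anyone arrives, so they can be published without disclosing any location. A map fitted to the bidders would recover the factor of 7, but its cells would point at them. Keeping the map secret does not settle the matter, since one bidder's channel can betray the presence of another. This leads to our question: *how good can a spectrum map be if it must be learned privately from the bidders it serves?*

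The answer depends on how the number of channels compares with the resolution $M$ of the coordinates.

| Regime | Optimal fraction of $OPT$, in the limit |
|---|---|
| $1\ll\epsilon c\ll\log M$, including real coordinates | $\mu\in[8/31,\,5/16]$ |
| $\log M\ll\epsilon c\ll\sqrt M$ | $1/2$ |
| $\epsilon c\gg M^2$ | $1$ |

Our contributions, all for single-channel bidders with equal interference ranges, are as follows.

- We design MAPLE, an $\epsilon$-private and $\epsilon$-truthful auction that approaches each ratio in the table. Its additive loss is $(2/\epsilon)\ln|\mathbb P|$, where $\mathbb P$ is the price set, whatever the size of the service area.
- We prove that no auction publishing an $\epsilon$-private map beats these ratios in their regimes. The first transition is thus located, up to constant factors, at $\epsilon c=\log M$.
- The ratio $1/2$ rests on a geometric statement. Any large family of independent sets in a bounded region can be recombined into no more independent sets, covering nearly half of the points, with no two points of an old set kept together.
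- With enough channels, the first two guarantees extend to $(2\epsilon,\delta)$ joint differential privacy, which also covers what the other bidders learn from their allocations.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents MAPLE, and Section 5 extends it to private allocations. Section 6 proves the matching limits, and Section 7 concludes.

## 2. RELATED WORK

DEAR takes its hexagons from Al-Ayyoub and Gupta [2] and selects its price with the exponential mechanism of McSherry and Talwar [3]. Later private spectrum auctions [4, 5] also protect bids. Location privacy in cognitive radio is surveyed in [6], and private spatial decompositions have been studied for counting queries [7]. Hsu et al. [8] introduced the method of computing allocations from a privately published signal, which we use in Section 5. We know of no earlier work that determines the revenue of privately learned maps.

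Fixed maps are governed by a classical problem. If the cells are measurable and have diameter below the interference range, the region holding one channel contains no two points at exactly that range. Croft's construction [9] gives such a region of density $0.229$, and Ambrus et al. [10] proved that the density is at most $0.247$. So a fixed map of this kind serves, on average, at most that fraction of $c$ bidders placed together at a random point. Since $8/31>0.258$, even our first plateau exceeds this bound.

Several of our tools are borrowed. Shifted blocks are due to Hochbaum and Maass [11], and da Fonseca and Dutta [12] sample color classes within such blocks to color unit disk graphs. Theorem 4 uses the packing method [13] on a threshold problem of the kind studied in [14]. Lemma 5 is a version of semi-algebraic regularity [15] in which we also count the partitions. Rainbow independent sets were studied by Aharoni, Briggs, Kim and Kim [16], and Lemma 4 is a statement of that type. Lemma 3 also follows from the theorem of Millani, Steiner and Wiederrecht [17] that non-even digraphs can be split into two acyclic sets. We give a short direct proof of the case we need.

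## 3. PRELIMINARIES

### 3.1 Auction Model

We scale distances so that two points *interfere* when their distance is at most 1. The possible locations, called *sites*, form the grid $\frac1M\mathbb Z^2$ for an integer $M\ge2$. We write $M=\infty$ when every point of the plane is a site.

A trusted auctioneer has $c$ channels and a public finite set of prices $\mathbb P\subset(0,1]$. Each bidder wants one channel, and has a site, a value and a bid, the last two in $(0,1]$. Several bidders may share a site. Locations are confidential but cannot be misreported.

A set of bidders is *independent* if no two of them interfere. Let $\alpha_c(S)$ be the largest size of a union of $c$ independent subsets of $S$. Let $S_p$ be the set of bidders who bid at least $p$. As in [1], the benchmark is
$$OPT=\max_{p\in\mathbb P}\ p\,\alpha_c(S_p).$$

Two sets of sites are *separated* if no site of one interferes with a site of the other.

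**DEFINITION 1.** *A* map $\Gamma$ *is a countable family of disjoint nonempty sets of sites, called cells, each holding a set of channels. Distinct cells that hold a common channel must be separated. The* quota $q(Z)$ *of a cell $Z$ is the number of channels it holds, and*
$$\mathrm{val}(\Gamma,S)=\sum_Z\min\{|S\cap Z|,\,q(Z)\}.$$

A *map auction* publishes a price $p$ and a map $\Gamma$. Each cell then sells its channels at price $p$ to distinct bidders of $S_p$ located in it. The revenue is $p\cdot\mathrm{val}(\Gamma,S_p)$, and no interference can occur. In DEAR, the map consists of the hexagons of one color, each holding all $c$ channels.

### 3.2 Related Solution Concepts

**(1) Privacy and truthfulness.** Throughout, $0<\epsilon\le1$.

**DEFINITION 2.** *A map auction is* $\epsilon$-private *if adding or removing one bidder changes the probability of every event concerning $(p,\Gamma)$ by a factor of at most $e^\epsilon$ [18]. It* achieves ratio $\rho$ *if its expected revenue is at least $\rho\,OPT-A$ on every input, for some $A$ that does not depend on the input.*

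An auction is *$\gamma$-truthful* if no false bid raises a bidder's expected utility by more than $\gamma$.

**(2) Exponential mechanism [3].** Given a prior $\pi$ and a score $u$, draw an outcome $o$ with probability proportional to $\pi(o)e^{\epsilon u(o)/2}$. If a change of input moves all scores in the same direction by at most 1, every probability changes by a factor of at most $e^{\epsilon/2}$. Nonnegativity of relative entropy gives $\mathbb E u\ge\frac2\epsilon\ln\sum_o\pi(o)e^{\epsilon u(o)/2}$. Hence
$$\mathbb Eu\ \ge\ \sum_o\pi(o)u(o)\qquad\text{and}\qquad \mathbb Eu\ \ge\ u(o)-\frac2\epsilon\ln\frac1{\pi(o)}\quad\text{for every }o. \tag{1}$$

**(3) Penny graphs.** Take finitely many points in the plane at mutual distances at least 1, and join the pairs at distance exactly 1. The result is a *penny graph*. Let
$$\mu=\inf_H\ \alpha(H)/|V(H)|$$
over all nonempty penny graphs $H$, where $\alpha(H)$ is the independence number. Determining $\mu$ is a problem of Erdős. Swanepoel [19] proved $\mu\ge8/31$, and Pach and Tóth [20] proved $\mu\le5/16$.

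## 4. MAPLE

### 4.1 Design Rationale

**(1) Learning from a short list.** The exponential mechanism can choose well from a list of maps whose logarithmic size is small compared with $\epsilon c$. The ratio therefore depends on how short a list can be while containing a good map for every input.

**(2) Fragile reuse.** A short list cannot describe every site separately, so each cell must contain many sites. Two bidders who barely avoid interference may then fall in cells that are not separated. With a fixed fine grid we give up all such near contacts, and this costs the factor $\mu$.

**(3) Changing partners.** If the cells may adapt to the bidders, only a small fraction of all pairs is affected in this way. However, those may be exactly the pairs that share a channel in the optimum. We therefore show how to give bidders new partners, at the cost of losing half of them.

### 4.2 Design Details

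Fix $\eta\in(0,1/8]$, and put $L=\lceil1/\eta\rceil$ and $k=4L^2$.

**Step 1: Choice of Blocks.** Draw $\sigma$ uniformly from $\{0,\dots,L-1\}^2$. The *blocks* are the sets of sites in the squares $\sigma+Lz+[0,L-1)^2$, for $z\in\mathbb Z^2$. Distinct blocks are separated. Each site lies in some block with probability $(1-1/L)^2\ge1-2\eta$.

A block is covered by at most $k$ squares of side $1/2$. So an independent set in a block, or a family of pairwise separated cells in it, has at most $k$ members.

**Step 2: Construction of the Catalog.** MAPLE uses a public family $\Pi$ of partitions of a block, each with at most $m$ cells. Section 4.3 supplies three such families. Put $t=\lceil mk/\eta^2\rceil$, and fix $t$ disjoint *bundles* of $g=\lfloor c/t\rfloor$ channels.

For each partition in $\Pi$, consider the maps that give each bundle to a family of pairwise separated cells. Keep one such map for each resulting vector of quotas. Add the *trivial map*, whose only cell is the whole block and holds all $c$ channels. These maps form the catalog $\mathcal C$.

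For a fixed partition, the numbers $q(Z)/g$ are nonnegative integers with sum at most $kt$. Therefore
$$|\mathcal C|\le1+|\Pi|\,2^{m+kt}. \tag{2}$$
The prior $\pi$ gives mass $1-\eta$ to the trivial map and spreads the rest uniformly.

**Step 3: Selection of the Price and the Map.** For a block $B$, let $f_B(S)=\max_{\Gamma\in\mathcal C}\mathrm{val}(\Gamma,S\cap B)$. Choose $p$ by the exponential mechanism with uniform prior and score $p\sum_Bf_B(S_p)$.

Then, independently in every block $B$, choose a map from $\mathcal C$ by the exponential mechanism with prior $\pi$ and score $\mathrm{val}(\Gamma,S_p\cap B)$. Publish $p$ and the union of these maps.

**Step 4: Channel Allocation.** Each cell $Z$ sells its channels to $\min\{|S_p\cap Z|,q(Z)\}$ bidders chosen uniformly from $S_p\cap Z$.

### 4.3 Analysis

**THEOREM 1.** *MAPLE is $\epsilon$-private and $\epsilon$-truthful.*

PROOF. Adding a bidder, or raising her bid, increases each price score by an amount in $[0,1]$. Given the price, it does the same to the map scores in her block and leaves the other blocks unchanged. So the law of $(p,\Gamma)$ changes by a factor of at most $e^\epsilon$, and by at most $1-e^{-\epsilon}\le\epsilon$ in total variation.

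Fix the other bids. Let $w(p,\Gamma)$ be her probability of winning if she belongs to $S_p$. It does not otherwise depend on her bid. If her value is $v$, her expected utility given $(p,\Gamma)$ is at most $\max\{v-p,0\}\,w(p,\Gamma)\in[0,1]$, with equality when she bids $v$. The total variation bound finishes the proof. □

**THEOREM 2.** *For every $\eta>0$ there is a $K$, depending only on $\eta$, such that MAPLE with suitable parameters has expected revenue at least*
$$(\lambda-\eta)\,OPT-\frac2\epsilon\ln|\mathbb P|$$
*in each of the following cases:*

- *(a) $\lambda=\mu$, if $\epsilon c\ge K$ (for every $M$, including $\infty$);*
- *(b) $\lambda=1/2$, if $\epsilon c\ge K\ln M$;*
- *(c) $\lambda=1$, if $\epsilon c\ge KM^2$.*

We prove this through six lemmas, in which $\eta$ is the parameter of Section 4.2. Call $\Pi$ *$\lambda$-adequate* if, whenever $S$ is a union of $c$ independent sets in a block, some map on some partition in $\Pi$ has value at least $\lambda|S|-3\eta c$ on $S$.

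We use the following observation to establish adequacy.

> **(†)** Suppose a subset $S'\subseteq S$ is split into at most $c$ sets, and within each set the bidders lie in pairwise separated cells. Giving each set's cells their own channel yields a map of value at least $|S'|$.

**LEMMA 1.** *There is a $K_0=K_0(\eta)$ with the following property. If $\Pi$ is $\lambda$-adequate, $\lambda\le1$, and $\epsilon c\ge K_0(m+\ln|\Pi|)$, then the expected revenue is at least $(\lambda-8\eta)OPT-\frac2\epsilon\ln|\mathbb P|$.*

PROOF. We may assume $\lambda\ge8\eta$. Since $t=O_\eta(m)$ and $\epsilon\le1$, by (2) we can choose $K_0$ so that
$$kt\le\eta c\qquad\text{and}\qquad\frac2\epsilon\ln\frac{|\mathcal C|}{\eta}\le\eta c.$$

First we show that the catalog approximates any map on a partition in $\Pi$. Let its quotas be $q(Z)$, so that $\sum_Zq(Z)\le kc$. Draw $t$ channels independently and uniformly, and give the $i$-th bundle to the cells holding the $i$-th drawn channel. The number $n(Z)$ of bundles given to $Z$ is binomial with parameters $t$ and $q(Z)/c$. Thus
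$$\mathbb E\sum_Z\Big|\frac ct\,n(Z)-q(Z)\Big|\le\sum_Z\sqrt{\frac{c\,q(Z)}t}\le c\sqrt{\frac{mk}t}\le\eta c.$$
Replacing $c/t$ by $g$ adds at most $kt\le\eta c$. So some catalog map has a value within $2\eta c$ of the given map on every set of bidders.

Now fix a set $S$ and a block $B$. We claim that
$$f_B(S)\ge(\lambda-5\eta)\,\alpha_c(S\cap B),$$
and that the map drawn for $S\cap B$ has expected value at least $(1-\eta)f_B(S)$.

- If $|S\cap B|\le c$, the trivial map serves everyone. Both claims follow, the second by the first inequality of (1).
- Otherwise $\alpha_c(S\cap B)\ge c$ and $f_B(S)\ge c$. Adequacy, applied to a largest union of $c$ independent subsets, gives $f_B(S)\ge\lambda\alpha_c(S\cap B)-5\eta c$. The second inequality of (1) bounds the loss in selection by $\eta c$. Both claims follow again.

Let $p^*$ attain $OPT$. Given the blocks, (1) shows that the expected revenue is at least
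$$(1-\eta)\Big(p^*\sum_Bf_B(S_{p^*})-\frac2\epsilon\ln|\mathbb P|\Big).$$
Over the random shift, $\mathbb E\sum_B\alpha_c(S_{p^*}\cap B)\ge(1-2\eta)\alpha_c(S_{p^*})$. Finally, $(1-\eta)(1-2\eta)(\lambda-5\eta)\ge\lambda-8\eta$. □

**LEMMA 2.** *There is a single partition, with a number of cells bounded in terms of $\eta$, that is $\mu$-adequate.*

PROOF. We claim that for some $\xi=\xi(L)>0$, every independent set $I\subset[0,L-1]^2$ contains at least $\mu|I|$ points at mutual distances greater than $1+2\xi$.

Otherwise, take counterexamples with $\xi\to0$. Each has at most $k$ points, so a subsequence of constant size $h$ converges. The limit points have mutual distances at least 1 and so define a penny graph. At least $\mu h$ of them have mutual distances strictly greater than 1. The corresponding points of a late counterexample give a contradiction.

Partition the block into squares of diameter at most $\xi$. Apply the claim to each of the $c$ independent sets, and then apply (†). □

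The next two lemmas contain the geometry behind the ratio $1/2$. A set of vertices in a digraph is *acyclic* if it contains no directed cycle. Two opposite arcs count as a cycle.

**LEMMA 3.** *Let $x_1,\dots,x_h$ and $y_1,\dots,y_h$ be two independent sets of points, with $1\le h\le k$ and $|x_u-y_u|\le\xi:=1/(2k)$ for all $u$. Draw an arc $u\to v$ when $u\ne v$ and $|y_u-x_v|\le1$. Then the vertices of this digraph can be split into two acyclic sets.*

PROOF. Put $w_u=y_u-x_u$. A vertex with $w_u=0$ has no outgoing arc and may be placed in either set. Choose a line through the origin making an angle of at least $\pi/(2h)$ with every nonzero $w_u$. Split the remaining vertices according to the side of the line on which $w_u$ lies. On each side, the arguments $\varphi_u$ of the vectors $w_u$ can be taken in an interval of length $\pi-\pi/h$.

Suppose one side contains a directed cycle $u_1\to\dots\to u_r\to u_1$. Consider the closed polygon
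$$x_{u_1},\,y_{u_1},\,x_{u_2},\,y_{u_2},\,\dots,\,x_{u_r},\,y_{u_r}.$$
Its vertices are distinct, because $|y_u-x_v|>1-\xi$ for $u\ne v$. Every edge joins an $x$ to a $y$ and has length at most 1. If two edges $xy$ and $x'y'$ with no common endpoint met, the triangle inequality would give
$$2<|x-x'|+|y-y'|\le|x-y|+|x'-y'|\le2.$$
So such edges are disjoint.

For an arc $u\to v$ of the cycle, put $e=x_v-y_u$. Since $|w_u+e|=|x_v-x_u|>1\ge|e|$, we have $2\langle w_u,e\rangle>-|w_u|^2$. The cosine of the angle between $w_u$ and $e$ therefore exceeds
$$-\frac{|w_u|}{2|e|}\ge-\frac{\xi}{2(1-\xi)}\ge-\xi.$$
The same holds for $e$ and $w_v$, since $|e+w_v|=|y_v-y_u|>1$. Hence every turning angle of the polygon has absolute value below $\pi/2+\pi\xi/2<\pi$. In particular, consecutive edges do not overlap, and the polygon is simple.

The two signed turns from $w_u$ to $w_v$ have a sum congruent to $\varphi_v-\varphi_u$ modulo $2\pi$. This sum differs from $\varphi_v-\varphi_u$ by less than $(\pi+\pi\xi)+(\pi-\pi/h)<2\pi$, so the two are equal. Adding around the cycle gives total turning 0. But a simple polygon has total turning $\pm2\pi$. □

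Given disjoint sets $I_1,\dots,I_R$, call a subset of their union *rainbow* if it has at most one member in each.

**LEMMA 4.** *There is an $R=R(\eta)$ such that, for any disjoint independent sets $I_1,\dots,I_R$ of bidders in a block, there are at most $R$ disjoint rainbow independent sets of total size at least $\frac12\sum_j|I_j|-\eta R$.*

PROOF. Cut the block into small squares of diameter at most $1/(2k)$. An independent set has at most one bidder in each. Call the collection of occupied squares its *shape*.

If $I_i$ and $I_j$ have the same shape and $i<j$, index their bidders by the squares. Lemma 3, with $I_i$ as the $x$'s and $I_j$ as the $y$'s, then associates a digraph with the pair.

The numbers of shapes and digraphs are bounded in terms of $\eta$. Put $\ell=\lceil k^2/\eta\rceil$. By the pigeonhole principle and Ramsey's theorem, there is an $R_0$ such that any $R_0$ of the sets include $\ell$ sets with a common shape and a common digraph $D$ for all pairs. Put $R=\lceil kR_0/\eta\rceil$. Remove such $\ell$-tuples until fewer than $R_0$ sets remain. The remaining sets contain at most $\eta R$ bidders.

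Consider one tuple, relabeled in order as $I_1,\dots,I_\ell$, whose sets have size $h\ge1$. By Lemma 3, $D$ has an acyclic set of size $r\ge h/2$. List it as $u_1,\dots,u_r$ so that all arcs within it go forward. For $i=1,\dots,\ell-r+1$, define
$$J_i=\{\text{the bidder of }I_{i+s-1}\text{ in square }u_s:\ 1\le s\le r\}.$$
These sets are disjoint and rainbow. If members $s<s'$ of $J_i$ interfered, then $u_{s'}\to u_s$ would be an arc, contrary to the ordering. So each $J_i$ is independent.

There are at most $\ell$ of these sets, and their total size is
$$r(\ell-r+1)\ge\frac h2(\ell-k)\ge\frac{h\ell}2-\frac{\eta\ell}2.$$
Summing over the tuples and accounting for the remaining sets proves the lemma. □

Given a partition, call an ordered pair of bidders *bad* if they do not interfere but their cells are not separated.

We use the cutting lemma [21; 22, Section 6.5]. For $0<\gamma<1$ there is a $t_0=t_0(\gamma)$ with the following property. Given any $n\ge1/\gamma$ planes in $\mathbb R^3$, space can be covered by at most $t_0$ generalized simplices, the interior of each meeting at most $\gamma n$ of the planes. Here a generalized simplex is an intersection of at most four closed half-spaces that has nonempty interior.

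**LEMMA 5.** *For $0<\gamma<1$ there are $m$ and $K_1$, depending only on $\gamma$ and $\eta$, such that the following holds for every finite $M$. There is a family $\Pi$ of at most $M^{K_1}$ partitions of the block, each with at most $m$ cells, such that any $n\ge1/\gamma$ bidders in the block have at most $\gamma n^2$ bad pairs under some partition in $\Pi$.*

PROOF. Lift each site $x$ to $\hat x=(x,|x|^2)\in\mathbb R^3$. Given generalized simplices $\Delta_1,\dots,\Delta_{t_0}$ covering $\mathbb R^3$, let $A_s$ be the set of sites of the block whose lift lies in $\Delta_s$ and in no earlier simplex.

Put two sites in the same cell if they lie in the same $A_s$ and interfere with exactly the same sets among $A_1,\dots,A_{t_0}$. Here a site interferes with a set if it interferes with some member. This gives at most $m=t_02^{t_0}$ cells. Let $\Pi$ consist of all partitions that arise in this way.

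The block has $N\le L^2M^2$ sites. Half-spaces in $\mathbb R^3$ have VC dimension 4, so they cut out at most $(N+1)^4$ subsets of the lifted sites. A partition is determined by $4t_0$ such subsets. Hence $|\Pi|\le(N+1)^{16t_0}\le M^{K_1}$ for a suitable $K_1$.

Now take $n$ bidders. To a bidder at $y$, assign the plane
$$\{(x,z):\ z-2\langle x,y\rangle+|y|^2=\tau\},$$
using a different $\tau\in(1,1+M^{-2})$ for each bidder. These planes are distinct. Squared distances between sites are multiples of $M^{-2}$. So $\hat x$ is strictly below the plane if $x$ interferes with $y$, and strictly above it otherwise. Apply the cutting lemma to these planes and take the resulting partition.

Let bidders at $x\in A_s$ and at $y$ form a bad pair. If $y$ did not interfere with $A_s$, no site in its cell would, and the two cells would be separated. Thus $y$ interferes with some site of $A_s$, though not with $x$. Its plane then has points of $\Delta_s$ strictly on both sides, so it meets the interior of $\Delta_s$. For each first bidder, this leaves at most $\gamma n$ choices of the second. □

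**LEMMA 6.** *Take $R$ from Lemma 4 and $\gamma=\eta/(k^2R)$. If $c\ge\max\{kR/\eta,\ 1/(\gamma\eta)\}$, the family of Lemma 5 is $\frac12$-adequate.*

PROOF. Let $S$ be the disjoint union of independent sets $I_1,\dots,I_c$, and let $n=|S|\le kc$. There is nothing to prove if $n\le\eta c$. Otherwise $n\ge1/\gamma$, and some partition in $\Pi$ has at most $\gamma k^2c^2$ bad pairs.

Divide the $c$ sets at random into batches of $R$, leaving fewer than $R$ over. Two given sets fall in the same batch with probability at most $R/c$. So for some division, at most $\gamma k^2Rc=\eta c$ bad pairs join different sets of the same batch.

Apply Lemma 4 to each batch, and delete one bidder from each of these bad pairs. The new sets are rainbow, so none of them now contains a bad pair. Their bidders therefore lie in pairwise separated cells. There are at most $c$ new sets, of total size at least
$$\frac{n-kR}2-\eta c-\eta c\ge\frac n2-3\eta c.$$
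Apply (†). □

PROOF OF THEOREM 2. We may assume $\eta\le1$. Run MAPLE with parameter $\eta/8$ and apply Lemma 1. For (a), use Lemma 2. For (b), use Lemma 6, where $m+\ln|\Pi|=O_\eta(\ln M)$. For (c), use the partition into single sites, which is 1-adequate and has $m\le L^2M^2$. □

## 5. EXTENSION TO PRIVATE ALLOCATIONS

Like the privacy theorem of DEAR, Theorem 1 covers what is published. The lottery in Step 4 can still tell a bidder something about her cell. Once the map is private, a small change removes this leak as well.

An auction is *$(\epsilon,\delta)$ jointly private* [23] if, for each bidder, the published output together with the allocations of all other bidders is $(\epsilon,\delta)$-differentially private with respect to adding or removing her.

**THEOREM 3.** *Let $0<\delta<1$. In cases (a) and (b) of Theorem 2, enlarge $K$, still depending only on $\eta$, and assume also that $\epsilon c\ge K\ln(2/\delta)$. Then the same revenue bound is achieved by an auction that is $(2\epsilon,\delta)$ jointly private and $2\epsilon$-truthful, and that never creates interference.*

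PROOF. Again let $\eta$ denote the parameter of Section 4.2. Put $\beta=\min\{\eta,\delta/15\}$ and $\tau=\epsilon^{-1}\ln(1/\beta)$. In these two cases $t$ depends only on $\eta$, and every nonzero quota $q$ is at least $g$. So for large $K$ we have $2\tau\le\eta q$ and $e^{-\eta^2q/6}\le\beta$.

Replace Step 4 as follows. In a cell with quota $q>0$ and $s$ bidders of $S_p$, publish $\hat s=s+\tau+\mathrm{Lap}(1/\epsilon)$. Admit each of these bidders independently with probability
$$\frac{(1-\eta)q}{\max\{\hat s,\,(1-\eta)q\}}.$$
If at most $q$ are admitted, give them distinct channels of the cell uniformly at random. Otherwise the cell *overflows* and sells nothing.

With probability $1-\beta$, we have $s\le\hat s\le s+\eta q$. In that case the expected number admitted lies between $\min\{s,(1-2\eta)q\}$ and $(1-\eta)q$. By the Chernoff bound, $q$ or more are then admitted with probability at most $\beta$. Hence overflow has probability at most $2\beta$. The cell also sells at least $(1-\beta)^2(1-2\eta)\min\{s,q\}\ge(1-4\eta)\min\{s,q\}$ channels in expectation, because an admitted bidder loses only if $q$ others are admitted. Rescaling $\eta$ gives the revenue bound.

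The price, the map and the noisy counts are together $2\epsilon$-private, also under a change of bid. The proof of Theorem 1 therefore gives $2\epsilon$-truthfulness.

For joint privacy, fix a bidder $i$. Consider a hybrid process that generates the published output with $i$ present but runs the lotteries without her. It is within a factor $e^{2\epsilon}$ of the auction without $i$. It can be coupled with the auction including $i$ so that everyone else receives the same allocation unless her cell overflows. The resulting additive error is at most $2\beta e^{2\epsilon}\le\delta$. □

## 6. OPTIMALITY

We now show that cases (a) and (b) of Theorem 2 cannot be improved in their regimes, even without truthfulness or limits on running time.

### 6.1 Methodology

All bids in this section equal $\max\mathbb P$, so it suffices to compare $\mathrm{val}(\Gamma,S)$ with $\alpha_c(S)$ on a random input $S$. Let $N_j$ be the number of cells that hold channel $j$ and contain a bidder of $S$. Then $\mathrm{val}(\Gamma,S)\le\sum_jN_j$.

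The additive term $A$ in Definition 2 does not help. Place arbitrarily many independent copies of the random input far apart. The benchmark adds over the copies, and the value of a map is at most the sum of the above bounds over the copies. With the other copies fixed, the auction is $\epsilon$-private as a function of one copy. So the bounds below apply to each copy, while $OPT$ grows without limit.

We repeatedly use the fact that *two interfering sites lying in cells that hold $j$ must lie in the same cell*. We assume $\eta\le1/2$.

### 6.2 The Penny Plateau

**THEOREM 4.** *For every $\eta>0$ there is a $K$ such that, if $1+\epsilon c\le(\ln M)/K$, no $\epsilon$-private map auction achieves a ratio above $\mu+\eta$. For $M=\infty$, no such auction achieves a ratio above $\mu$, whatever $c$ is.*

PROOF. The second statement follows by using inputs on arbitrarily fine grids, so let $M$ be finite. Fix a penny graph $H$ on points $z_1,\dots,z_h$ with $\alpha(H)\le(\mu+\eta/2)h$. Choose a unit vector $w$ perpendicular to none of its edges. Let $a\in(0,1]$ be the least value of $|\langle w,z_v-z_u\rangle|$ over the edges.

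Put $\tau=8/(aM)$ and $T=\lfloor a/\tau\rfloor$. For $i=1,\dots,T$, let $x_u^i$ be a site nearest to
$$(1+2/M)\,z_u+i\tau w.$$
Rounding changes any distance by at most $\sqrt2/M$. So $x_1^i,\dots,x_h^i$ are independent. Input $i$ has $c$ bidders at each of these sites, and its value of $\alpha_c$ is $hc$.

Let $uv$ be an edge, named so that $e=z_v-z_u$ satisfies $\langle w,e\rangle\ge a$. For $i>i'$, put $s=(i-i')\tau\in[\tau,a]$. Then $|e-sw|^2\le1-2as+s^2\le1-as$, so $|e-sw|\le1-4/M$. Scaling and rounding add less than $4/M$. Hence
$$x_u^i\text{ interferes with }x_v^{i'}\quad\text{whenever }i>i'. \tag{3}$$

Say that channel $j$ *splits* $uv$ at $i$ if $x_u^i$ and $x_v^i$ lie in different cells that both hold $j$. This cannot happen at three indices $i>i'>i''$. Indeed, by (3), consecutive sites in the chain
$$x_u^{i'},\ x_v^{i''},\ x_u^{i},\ x_v^{i'}$$
interfere. All four would lie in one cell, contradicting the split at $i'$. So in any map, channel $j$ splits some edge at no more than $2|E(H)|\le h^2$ indices.

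If $j$ splits no edge at $i$, then $N_j\le\alpha(H)$ on input $i$, since representatives of its occupied cells form an independent set of $H$. In all cases $N_j\le h$.

Input $i$ is obtained from the empty input by adding $hc$ bidders. By privacy, for uniformly random $i$, the probability that $j$ splits an edge at $i$ is at most $e^{\epsilon hc}h^2/T$. Consequently
$$\frac{\mathbb E\sum_jN_j}{hc}\le\frac{\alpha(H)}h+\frac{h^2e^{\epsilon hc}}T.$$
For $K\ge2h$ we have $e^{\epsilon hc}\le\sqrt M$. Also $T=\lfloor a^2M/8\rfloor$ and $M\ge e^K$. The last term is therefore at most $\eta/2$ when $K$ is large. □

### 6.3 The Plateau at One Half

**THEOREM 5.** *For every $\eta>0$ there is a $K$ such that, if $1+\epsilon c\le\sqrt M/K$, no $\epsilon$-private map auction achieves a ratio above $1/2+\eta$.*

PROOF. As before, we may assume that $M$ is finite. It is large when $K$ is large. Put $\theta=7/\sqrt M$ and $N=\lfloor\sqrt M/14\rfloor$. For $i=1,\dots,N$, let $x_i$ be a site nearest to
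$$\Big(\frac12+\frac1M\Big)(\cos i\theta,\ \sin i\theta),$$
and let $y_i=-x_i$. Then $|x_i-y_i|>1$. For $i\ne i'$, the bound $\cos(\theta/2)\le1-\theta^2/10$ gives
$$|x_i-y_{i'}|\le\Big(1+\frac2M\Big)\cos\frac\theta2+\frac{\sqrt2}M\le1.$$
Since $N\theta\le1/2$, the $x$'s all interfere with each other, and so do the $y$'s. The only non-interfering pairs are thus the pairs $\{x_i,y_i\}$.

Put $d=\lceil1/\epsilon\rceil$ and $\nu=\eta/(2e^2)$. Independently, occupy each of the $2N$ sites by $d$ bidders with probability $\nu$, and leave it empty otherwise.

The number $Y$ of pairs with both sites occupied is binomial with mean $N\nu^2$. For large $K$, this mean is at least $\max\{2\epsilon c,\,8/\eta\}$. By Chebyshev's inequality, $dY\ge c$ with probability at least $1-\eta/2$. In that event every channel can be used twice. Hence
$$\mathbb E\,\alpha_c(S)\ge2c\,(1-\eta/2).$$

Let $E_{ij}$ be the event that $x_i$ and $y_i$ lie in different cells holding $j$. For fixed $j$, these events are disjoint, because $x_{i'}$ interferes with both $x_i$ and $y_i$ when $i'\ne i$. Moreover $N_j\le2$, and equality requires some $E_{ij}$ to occur with $x_i$ occupied.

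Emptying $x_i$ removes $d$ bidders, and $\epsilon d\le2$. By privacy and the independence of the sites,
$$\Pr[E_{ij}\mid x_i\text{ occupied}]\le e^2\Pr[E_{ij}].$$
Therefore
$$\mathbb EN_j\le1+\nu e^2\sum_i\Pr[E_{ij}]\le1+\eta/2.$$
The ratio is at most $\dfrac{1+\eta/2}{2(1-\eta/2)}\le\dfrac12+\eta$. □

## 7. CONCLUSION

We have determined the limiting revenue ratio of $\epsilon$-private map auctions in three regimes, for single-channel bidders under unit-disk interference. With real coordinates and many channels, the best possible replacement for DEAR's factor of 7 is $1/\mu$, which lies between $3.2$ and $3.875$. Computing it exactly is equivalent to Erdős's problem on penny graphs. With finite precision, the factor falls to 2 once $\epsilon c$ is large compared with $\log M$, and it stays there while $\epsilon c$ is small compared with $\sqrt M$.

Our constants come from compactness and Ramsey's theorem, so we make no claim about the channel counts used in practice. The limits in Section 6 concern auctions that publish a map under pure differential privacy. We have not determined the ratio when $\epsilon c$ is comparable to $\log M$, or when it lies between $\sqrt M$ and $M^2$.
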